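# The Modified Evolution PDE with Violated Terminal Inequality Constraints Can Branch for Smooth Data and Be Doubly Exponentially Sensitive for Linear-Quadratic Data

Claude

*Autonomous unpublished manuscript*

*Abstract:* **The Modified Evolution Partial Differential Equation (MEPDE) of Zhang, He and Liao turns an optimal control problem into an initial-value problem whose initial guess may violate the terminal Inequality Constraints (IECs). Violated IECs that are inactive at the optimum are then meant to enter the feasible domain in finite time. We show that this entry time need not be determined by the guess. For any $0<T_1<T_2$ and unit gains, we construct a smooth strongly convex problem with linear dynamics, one linear terminal equality and three linear IECs, in which every guess from an open set admits every entry time in $[T_1,T_2]$. Some guesses admit two $C^\infty$ solutions, which disproves a uniqueness assertion of Muehlebach and Jordan for a closely related flow. The example is sharp. For fixed terminal time, $C^2$ data and a positive-definite constraint Gramian, solutions are unique if there are at most two IECs, if no IEC is violated, or if the data are analytic. Even so, there are well-conditioned linear-quadratic problems with $O(n)$ states and constraints in which two guesses within $2^{-2^n}$ of each other give entry times more than $1/2$ apart.**

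## I. Introduction

Optimal Control Problems (OCPs) are usually solved by discretizing them or by solving their optimality conditions. The Variation Evolving Method [1] instead lets the states and controls move along an artificial time $\tau$, so that the optimum is sought as the limit of an Initial-value Problem (IVP). Terminal Inequality Constraints (IECs) were treated in Ref. [2] for feasible guesses, and infeasible guesses were admitted in Ref. [3] for problems without terminal constraints. Zhang, He and Liao [4] combined the two in the Modified Evolution Partial Differential Equation (MEPDE). It makes the violations of the Equality Constraints (ECs) and IECs decay at least exponentially, and it ignores the IECs that hold strictly. Their Proposition 1 states that a violated IEC which is inactive at the optimum becomes feasible in finite time. This paper asks whether that time is a well-defined and stable function of the guess.

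The question is delicate because the right side of the MEPDE jumps when an IEC reaches its boundary. Muehlebach and Jordan [5] studied the same rule in finite dimensions. Their Proposition 2 asserts that, from any initial point, a trajectory with piecewise continuous derivative is unique if it exists. The safe gradient flow [6] keeps all IECs in the velocity constraint. It is locally Lipschitz for independent constraint gradients, and Ref. [7] shows how uniqueness for such optimization-based fields can fail without independence. For feasible motion, Stewart [8] proved uniqueness when the matrix coupling multipliers to constraints is symmetric positive-definite. The classical counterexamples of Mandelbaum [9] and of Bernard and El Kharroubi [10] use nonsymmetric matrices; see also Ref. [11].

We prove that independence, symmetry, smoothness and strong convexity together do not give uniqueness once a single IEC is violated (Theorem 1). As in Refs. [9] and [10], a difference between solutions is amplified by alternate contacts with two faces. The new point is that a violated IEC can switch its multiplier on and off between the contacts, so that two different symmetric matrices act in turn. The same mechanism gives a doubly exponential lower bound on the sensitivity of linear-quadratic problems (Theorem 2). Theorem 3 shows that, with a positive-definite Gramian, branching requires three IECs and non-analytic data. A similar contrast between smooth and analytic data was established by Ballard [12] for mechanical systems with impacts.

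Throughout, the terminal time is fixed. The examples are specially constructed, and no claim is made about generic costs. Section II recalls the MEPDE, Section III proves the results, and Section IV illustrates them.

## II. Preliminaries

### A. The MEPDE

**Problem 1**: Minimize $J=\varphi(x(1))+\int_0^1L(x,u,t)\,dt$ subject to
$$\dot x=f(x,u,t),\qquad x(0)=x_0,\qquad g_E(x(1))=0,\qquad g_I(x(1))\le0,$$
where all data are of class $C^2$.

A guess is any pair $w=(x,u)\in X=C^1[0,1]\times C^0[0,1]$. Let $\Phi$ be the transition matrix of $f_x$ along $w$. With symmetric positive-definite gains, the MEPDE is
$$\frac{\partial x}{\partial\tau}=-\Phi(t,0)K_{x_0}(x(0)-x_0)+\int_0^t\Phi(t,t')\Big(f_u\frac{\partial u}{\partial\tau}-K_f(\dot x-f)\Big)dt',\tag{1}$$
$$\frac{\partial u}{\partial\tau}=-K\Big(L_u+f_u^{\mathrm T}\Phi^{\mathrm T}(1,t)\Lambda+f_u^{\mathrm T}\int_t^1\Phi^{\mathrm T}(t',t)L_x\,dt'\Big),\tag{2}$$
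where $\Lambda=\varphi_x+(g_E)_x^{\mathrm T}\pi_E+(g_I)_x^{\mathrm T}\pi_I$ is evaluated at $x(1)$. These are Eqs. (9) and (90) of Ref. [4], with the total derivative of $\Phi^{\mathrm T}\varphi_x$ integrated out.

Write $g_i,\pi_i$ for the components of $g_I,\pi_I$, and let $\mathbb I=\{i:g_i\ge0\}$. Following Eqs. (41) and (49)-(52) of Ref. [4], the multipliers are determined by
$$\begin{gathered}g_E'=-K_{g_E}g_E,\qquad \pi_i=0\quad(i\notin\mathbb I),\\ \pi_i\ge0,\qquad g_i'+k_ig_i\le0,\qquad \pi_i(g_i'+k_ig_i)=0\quad(i\in\mathbb I),\end{gathered}\tag{3}$$
where the prime denotes $d/d\tau$ and $k_i>0$.

A *solution* is a continuous curve in $X$ satisfying the integrated form of Eqs. (1) and (2), with locally bounded measurable multipliers that satisfy Eq. (3) almost everywhere. The *entry time* of an initially violated IEC is the first $\tau$ at which $g_i\le0$.

A point $w$ is *regular* if the Gramian
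$$g_x\Big(\int_0^1\Phi(1,t)f_uKf_u^{\mathrm T}\Phi^{\mathrm T}(1,t)\,dt\Big)g_x^{\mathrm T},\qquad g=(g_E,g_I(\mathbb I)),$$
is positive-definite. This is a strong form of the controllability assumption of Ref. [4]. At a regular point, Eq. (3) determines the multipliers uniquely.

### B. The constrained velocity

Let $M$ be symmetric positive-definite and let $\mathbb I$ be an index set. For a vector $F$, define $\mathcal V_{\mathbb I}F=v=F+M\lambda$ by
$$\lambda_i=0\quad(i\notin\mathbb I),\qquad \lambda_i\ge0,\quad v_i\ge0,\quad\lambda_iv_i=0\quad(i\in\mathbb I).\tag{4}$$
Thus $v$ is the projection of $F$ onto the cone $\{v_i\ge0,\ i\in\mathbb I\}$ in the norm defined by $M^{-1}$. Hence $v$ and $\lambda$ are unique, Lipschitz in $F$ and positively homogeneous, and $v=F$ when $F\ge0$. For $j\notin\mathbb I$, uniqueness also gives
$$(\mathcal V_{\mathbb I}F)_j\ge0\Rightarrow\mathcal V_{\mathbb I\cup\{j\}}F=\mathcal V_{\mathbb I}F,\qquad(\mathcal V_{\mathbb I}F)_j\le0\Rightarrow(\mathcal V_{\mathbb I\cup\{j\}}F)_j=0.\tag{5}$$

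## III. Limits of the Finite-Time Entry Property

### A. Problem definition

**Problem 2**: Write $z=x(1)=(\xi,s)\in\mathbb R^d\times\mathbb R$. Minimize
$$J=\varphi(z)+\frac12\int_0^1|u|^2dt,\qquad\varphi(z)=-\chi(\xi)\,b(s)^{\mathrm T}\xi,$$
subject to
$$\dot x=u,\qquad x(0)=0,\qquad g_E=s=0,\qquad g_I=-A\xi\le0.$$

Here $A$ has full row rank, and we put $M=AA^{\mathrm T}$ and $A^+=A^{\mathrm T}M^{-1}$. The function $\chi$ is either identically 1 or a smooth compactly supported function equal to 1 on the unit ball. The smooth function $b$ is specified by a number $\varepsilon>0$ and a forcing $F$ through
$$b(s)=\varepsilon sA^+F(-\ln s),\qquad s>0.\tag{6}$$

All gains are set to the identity. A different common gain, such as the value 0.1 in the examples of Ref. [4], only rescales $\tau$. The Gramian of all the constraints is the constant matrix $\operatorname{diag}(1,M)$, so every point is regular.

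If $\|\varphi_{zz}\|\le1/3$, the Hessian of $J$ with respect to $u\in L^2$ has spectrum in $[2/3,4/3]$. The unique optimum is then $\hat u\equiv\hat z$, $\hat x=t\hat z$, where $\hat z$ minimizes $|z|^2/2+\varphi(z)$ under the terminal constraints.

**Lemma 1**: Let the guess $(x^0,u^0)$ have terminal state $z^0=(\xi^0,s^0)$ with $s^0>0$, and put $\theta=\tau-\ln s^0$. Suppose that a locally Lipschitz curve $y$ starts at $A\xi^0/(\varepsilon s^0)$ and satisfies, almost everywhere,
$$\frac{dy}{d\theta}=\mathcal V_{\mathbb I}F(\theta),\qquad\mathbb I=\{i:y_i\le0\}.\tag{7}$$
Then, as long as $\chi=1$ near $\xi$, a solution of the MEPDE is given by
$$\begin{gathered}s=e^{-\theta},\qquad\xi=\varepsilon sA^+y+e^{-\tau}(I-A^+A)\xi^0,\\ u=z+e^{-\tau}(u^0-z^0),\qquad x=tz+e^{-\tau}(x^0-tz^0).\end{gathered}\tag{8}$$
Along this solution, $g_I=-\varepsilon sy$.

**Proof**: Since $\Phi=I$, Eqs. (1) and (2) become $u_\tau=-u-\Lambda$ and $x_\tau=-x-t\Lambda$. The second line of Eq. (8) solves them provided that
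$$z'=-z-\Lambda.\tag{9}$$
Take $\pi_E=-\varphi_s$ and $\pi_I=\varepsilon s\lambda$, with $\lambda$ from Eq. (4). Then Eq. (9) reads $s'=-s$ and $\xi'+\xi=b(s)+A^{\mathrm T}\pi_I=\varepsilon sA^+(F+M\lambda)$, which holds. Finally $g_I'+g_I=-\varepsilon sy'$, so Eq. (4) gives Eq. (3). ■

### B. An amplifying cycle

Take three IECs, write $y=(p,r,c)$, and set
$$A_0=\begin{bmatrix}1&1&1\\0&1&8\\0&0&1\end{bmatrix},\qquad M_0=A_0A_0^{\mathrm T}=\begin{bmatrix}3&9&1\\9&65&8\\1&8&1\end{bmatrix},$$
$$F^1=(-9,1,1),\qquad F^2=-(199,1620,200).$$
Suppose that the first two IECs hold and the third is violated, so that $p,r\ge0>c$. Substitution in Eq. (4) verifies the following table.

| Row | Forcing | Position | Multiplier $\lambda$ | Velocity |
|---|---|---|---|---|
| 1 | $F^1$ | $p>0$ | $(0,0,0)$ | $(-9,1,1)$ |
| 2 | $F^1$ | $p=0$ | $(3,0,0)$ | $(0,28,4)$ |
| 3 | $F^2$ | $r>0$ | $(0,0,200)$ | $(1,-20,0)$ |
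| 4 | $F^2$ | $r=0$ | $(0,20,40)$ | $(21,0,0)$ |

Let $G_0(\sigma)=F^1$ for $\sigma\in[0,1)$ and $G_0(\sigma)=F^2$ for $\sigma\in[1,2]$.

**Lemma 2**: Let $p_0\in[3,8]$. Provided that $c$ stays negative, Eq. (7) with forcing $G_0$ has a solution taking $(p,r)=(p_0,0)$ to $(3p_0-7,0)$, while $c$ increases by $4-p_0/3$. Its velocity changes only at
$$\sigma=p_0/9,\qquad\sigma=1,\qquad\sigma=1+(28-3p_0)/20.\tag{10}$$

**Proof**: Follow the four rows in order. At $\sigma=1$ we have $p=0$ and $r=28-3p_0\in[4,19]$, and $c$ has gained $4-p_0/3$. At $\sigma=2$ we have $r=0$ and $p=21-(28-3p_0)$. ■

One cycle therefore triples differences in $p$. We also need a perturbed version.

**Lemma 3**: Let $V^0,V^1,V^2:[0,2]\to\mathbb R^3$ be continuous and bounded by $C_0$. Assume the following.

i) For $j=1,2$, we have $V^j=V^0$ where $V^0_j\ge0$, and $V^j_j=0$ where $V^0_j\le0$.

ii) On $[\eta,1]$, $V^0$ and $V^1$ are within $\eta$ of the velocities in rows 1 and 2. On $[1+\eta,2]$, $V^0$ and $V^2$ are within $\eta$ of those in rows 3 and 4.

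Consider the system whose velocity is $V^0$ when $p,r>0$, is $V^1$ when $p=0<r$, and is $V^2$ when $r=0<p$. If $\eta$ is small in terms of $C_0$, then for each $p_0\in[3,8]$ it has a solution from $(p_0,0,0)$ to $(\Pi(p_0),0,\Psi(p_0))$, where
$$\Pi=3p_0-7+O(\eta),\qquad \frac{d\Pi}{dp_0}=3+O(\eta),\qquad\frac{d\Psi}{dp_0}=-\frac13+O(\eta).$$

**Proof**: While $p>0$, set $r(\sigma)=R(\sigma)-\min_{[0,\sigma]}R$, where $R(\sigma)=\int_0^\sigma V_2^0$. Almost everywhere on $\{r=0\}$ we have $V_2^0\le dr/d\sigma=0$. By i), $r$ therefore solves its equation. The other two components are obtained by integration, and their increments do not depend on $p_0$.

The displacement on $[0,\eta]$ is $O(\eta)$. Afterwards $r$ is positive, and $p$ reaches zero at $\sigma_1=p_0/9+O(\eta)$, with $d\sigma_1/dp_0=-1/V_1^0(\sigma_1)$. It stays at zero until $\sigma=1$. Thus $r(1)=28-3p_0+O(\eta)$, and
$$\frac{d(r,c)(1)}{dp_0}=\frac{(V^0-V^1)_{2,3}}{-V_1^0}\bigg|_{\sigma_1}=\Big(-3,-\frac13\Big)+O(\eta).$$

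On $[1,2]$ repeat the argument with $p$ and $r$ exchanged. Now $r$ reaches zero at $\sigma_2=1+r(1)/20+O(\eta)<2$, and $p(2)=21-r(1)+O(\eta)$. The derivative of the increment of $(p,c)$ with respect to $r(1)$ is
$$\frac{(V^0-V^2)_{1,3}}{-V_2^0}\bigg|_{\sigma_2}=(-1,0)+O(\eta).$$
The chain rule completes the proof. ■

### C. Non-uniqueness for smooth data

**Theorem 1**: Let $0<T_1<T_2$. There is a strongly convex $C^\infty$ instance of Problem 2 with $A=A_0$, whose three IECs hold strictly at the optimum, and a nonempty open set $U\subset X$ of guesses violating the third IEC, such that the MEPDE with unit gains has the following properties.

i) For every guess in $U$ and every $T\in[T_1,T_2]$, there is a solution on $[0,\infty)$ whose entry time is $T$.

ii) Every guess in $U$ has two piecewise $C^\infty$ solutions, each with at most three pieces, with entry times below $T_1$ and above $T_2$ respectively. Some guesses on the boundary of $U$ have two such solutions that are $C^\infty$ on $[0,\infty)$.

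All these solutions satisfy Assumptions 1 and 2 of Ref. [4] and converge to the optimum.

**Proof**: Put $a=T_1/5$. Let $U$ consist of the guesses with $s^0>0$ for which the initial value of $y=(p,r,c)$ satisfies
$$|\ln s^0|<a,\qquad p,r>0,\qquad p+r<\tfrac14,\qquad-\tfrac{13}2<c<-6.$$
The argument also covers the boundary guesses with $p=r=0$. Set $F=0$ for $\theta\le a$. We define $F$ on three further intervals.

*Absorption on $[a,2a]$.* Let $F=-\psi(\theta)(3,10,0)$, where $\psi\ge0$ is smooth, supported in $(a,2a)$, and has integral $1/4$. After division by $\psi$, the multipliers and velocities are as follows.

| Position | Multiplier | Velocity |
|---|---|---|
| $p,r>0$ | $(0,0,0)$ | $(-3,-10,0)$ |
| $p=0<r$ | $(1,0,0)$ | $(0,-1,1)$ |
| $r=0<p$ | $(0,2/13,0)$ | $(-21/13,0,16/13)$ |
| $p=r=0$ | $(35/38,1/38,0)$ | $(0,0,43/38)$ |

Hence $p+r$ decreases at rate at least $\psi$ until it vanishes, with at most two changes of row. We obtain $y(2a)=(0,0,c_*)$ with $-13/2<c_*<-11/2$. If $p=r=0$ initially, this motion is smooth.

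*Branching on $[2a,3a]$.* For $\beta\in[-4,1]$ and integers $j\le1$, put
$$p_j(\beta)=7+\beta(3/2)^j,\qquad\theta_j=2a+\frac a{2-j}.$$
For $j\le0$ we have $p_j\in[3,8]$ and $3p_j-7=2p_{j+1}$.

Fix $j\le0$. The switching times (10) for the two starting values $p_j(-4)$ and $p_j(1)$ cut $[0,2]$ into six intervals. Cut $[\theta_j,\theta_{j+1}]$ into six equal intervals. Map these in order onto the former ones, using rescaled copies of one fixed smooth increasing bijection of $[0,1]$ whose derivatives all vanish at both ends. Call the resulting map $\sigma_j$, and set
$$F(\theta)=2^j\,\frac{d\sigma_j}{d\theta}\,G_0(\sigma_j(\theta)),\qquad\theta\in[\theta_j,\theta_{j+1}].$$
This function is smooth across all junctions. Its $k$th derivative on the $j$th interval is $O(2^j(2-j)^{2k+2})$, which tends to zero as $j\to-\infty$. Thus $F$ is also smooth at $2a$.

By homogeneity, $2^j$ times the cycle of Lemma 2 that starts from $p_j(\beta)$, composed with $\sigma_j$, gives a solution of Eq. (7) on $[\theta_j,\theta_{j+1}]$ as long as $c<0$. It takes $(p,r)=(2^jp_j,0)$ to $(2^{j+1}p_{j+1},0)$. These pieces have speed $O(|F|)$, so they join into a Lipschitz solution $y_\beta$ issuing from $(0,0,c_*)$ at $\theta=2a$. Summing the increments of $c$ gives
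$$c_\beta(3a)=c_*+\sum_{j\le0}2^j\Big(4-\frac{p_j}3\Big)=c_*+\frac{10}3-\frac\beta2<0.\tag{11}$$
Since $c_\beta$ is nondecreasing, it is indeed negative throughout.

For $\beta=-4$ and $\beta=1$, the velocity on each of the six subintervals is $2^j\,d\sigma_j/d\theta$ times a constant vector from the first table. These two solutions are therefore smooth, for the same reason as $F$.

*Entry on $[3a,\infty)$.* Let $F=\psi_1(\theta)(1,1,1)$. Choose $\psi_1$ smooth, positive for $\theta>3a$, vanishing to infinite order at $3a$, equal to $e^\theta$ for large $\theta$, and such that
$$\int_{3a}^{4a}\psi_1\,d\theta=\frac32,\qquad\int_{3a}^{T_2+a}\psi_1\,d\theta=2.$$
Here the velocity is $F$. By Eq. (11), $c_{-4}(3a)>-7/6$ and $c_1(3a)<-8/3$. Since $|\theta-\tau|<a$, the entry time is below $T_1$ for $\beta=-4$ and above $T_2$ for $\beta=1$. It depends continuously on $\beta$, so it takes every value between.

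*The resulting OCP.* The function $b$ in Eq. (6) vanishes for large $s$. For small $s>0$ it equals the constant $\varepsilon A_0^{-1}(1,1,1)$, and we extend it by this constant to $s\le0$. Take $\chi$ compactly supported. Then each derivative of $\varphi$ is $O(\varepsilon)$.

The vector $e^{-\theta}y_\beta$ is bounded uniformly in the guess and in $\beta$, and it tends to $(1,1,1)$. For small $\varepsilon$ we therefore have $\|\varphi_{zz}\|\le1/3$ and $|\xi|<1$, so Lemma 1 applies for all $\tau$. The optimum is $\hat z=(b(0),0)$, where $g_I=-\varepsilon(1,1,1)$. By Eq. (8), all the solutions converge to it.

Assumption 1 of Ref. [4] holds by regularity. Assumption 2 requires bounds on the multipliers and on two quantities that here equal $\varphi_x(x(1))$ and $\varphi_{xx}\dot x$. All of these are bounded. ■

**Corollary 1**: There are a $C^\infty$ strongly convex function $\mathcal J$ on $\mathbb R^4$ with Lipschitz gradient, and affine constraints with a bounded feasible set, for which the flow
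$$z'=\arg\min_v\big\{|v+\nabla\mathcal J(z)|^2:\ \nabla g_E^{\mathrm T}v=-g_E,\ \ \nabla g_i^{\mathrm T}v\le-g_i\ (i\in\mathbb I)\big\}\tag{12}$$
has two different $C^\infty$ solutions from one initial point. At every point, the gradients of $g_E$ and of the $g_i$ with $i\in\mathbb I$ are linearly independent.

**Proof**: Take $\mathcal J=|z|^2/2+\varphi$. Eqs. (3) and (9) are the optimality conditions of Eq. (12), and the two smooth solutions satisfy them at every $\tau$. Add the IEC $(1,1,1)A_0\xi\le1$, which these solutions never reach when $\varepsilon$ is small. The feasible set becomes a simplex. The four IECs never belong to $\mathbb I$ together, and any three of their gradients are independent of each other and of $\nabla g_E$. ■

Eq. (12) is the flow (5) of Ref. [5] with $\alpha=1$. Hence the uniqueness assertion in Proposition 2 there fails for infeasible initial points. The example does not contradict the convergence assertions of that proposition.

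**Remark 1**: A continuum of solutions also occurs with $\varphi$ in any prescribed Gevrey class of order $1+1/\alpha>1$. To see this, let $P$ be a Fejér mean of the 2-periodic function equal to $2^{-\sigma/2}F^1$ on $(\eta/2,1+\eta/2)$ and to $2^{-\sigma/2}F^2$ on $(1+\eta/2,2+\eta/2)$. Then $G=2^{\sigma/2}P$ satisfies $G(\sigma+2)=2G(\sigma)$, and $|G|\le2|F^2|$ on $[0,2]$.

For small $\eta$ and a mean of high order, Lemma 3 applies to $G$ and gives $\Pi([3,8])\supset[6,16]$. Each $p_0\in[3,8]$ thus has a backward orbit $p_j=\Pi^{-1}(2p_{j+1})$ in $[3,8]$, and hence a solution issuing from $p=r=0$ at $\sigma=-\infty$.

Now put $\sigma=3-\theta^{-\alpha}$ and $F=G\,d\sigma/d\theta$ for $\theta>0$, and $F=0$ for $\theta\le0$. This $F$ is a finite combination of derivatives of $\exp(-\zeta\theta^{-\alpha})$ with $\operatorname{Re}\zeta>0$, so it has Gevrey order $1+1/\alpha$. Cut it off on $2<\sigma<2+\eta$, where $p$ stays positive. It remains to take all cutoffs in the same class and to start at $\theta=0$ from $p=r=0$, with $c$ sufficiently negative.

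### D. Sensitivity for linear-quadratic data

Linear-quadratic problems have unique solutions by Theorem 3 below. However, $O(n)$ further violated IECs can generate $2^n$ amplifying cycles. We use the iterated tent map as in Ref. [13]. We make a symmetric system act almost in one direction by geometrically decreasing weights, a device used for neural networks in Ref. [14]. Exponentially many switches are classical in parametric programming [15]; here their effects on a perturbation multiply.

**Theorem 2**: For every $n\ge1$ there is a linear-quadratic instance of Problem 2, with $3n+11$ IECs and $O(n)$ states, which has the following properties for unit gains.

i) Its data are rational with bit length polynomial in $n$. The Hessian of $J$ has spectrum in $[2/3,4/3]$. The Gramian has spectrum in a compact subset of $(0,\infty)$ independent of $n$. The last IEC holds strictly at the optimum.

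ii) There are two guesses of the form $u\equiv z^0$, $x=tz^0$ with $|z^0|\le2$, whose vectors $z^0$ differ by at most $2^{-2^n}$. From the first, the last IEC has entry time $1/2$. From the second, it is still violated at $\tau=1$.

iii) The difference of the two terminal states satisfies $|\Delta z(1/2)|\ge c_1 2^{2^n}|\Delta z(0)|$, where $c_1>0$ is an absolute constant.

**Proof**: Let $C_0$ exceed by 1 all the speeds $|\mathcal V_{\mathbb I}F|$ for the matrix $M_0$ and $|F|\le|F^2|$. Fix a small rational $\eta$ for Lemma 3, and then a rational $\kappa\ll\eta$. Neither depends on $n$. Put
$$N=2^n,\qquad\rho=e^\theta,\qquad\sigma=2N(\rho-1)/\kappa.$$

*The desired forcing.* Let $\mathcal T(v)=2v^+-4(v-\frac12)^++2(v-1)^+$ be the tent map, and define
$$\omega=\mathcal T^{\circ(n+1)}\Big(\frac{\sigma+(1-\eta)/2}{2N}\Big),\qquad h=\frac{(\omega-\frac{1-\eta}2)^+-(\omega-\frac{1+\eta}2)^+}{\eta},$$
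$$G(\sigma)=F^2+h\,(F^1-F^2)-\frac{(\sigma-2N)^+-(\sigma-2N-\eta)^+}{\eta}F^2.$$
For integers $0\le j<N$, the function $G$ equals $F^1$ on $[2j+\eta,2j+1]$ and $F^2$ on $[2j+1+\eta,2j+2]$. It vanishes for $\sigma\ge2N+\eta$, and $|G|\le|F^2|$. Set
$$F^*(\rho)=\frac{2N}\kappa G(\sigma)+\Big(\rho-\frac54\Big)^+(1,1,1).$$

These formulas contain $m=3n+8$ positive parts. Listing them in order of evaluation gives
$$\begin{aligned}\mu_i^*&=\Big(\alpha_i+\beta_i\rho+\sum_{j<i}W_{ij}\mu_j^*\Big)^+&&(i\le m),\\-F^*_{i-m}&=\alpha_i+\beta_i\rho+\sum_{j\le m}W_{ij}\mu_j^*&&(m<i\le m+3).\end{aligned}\tag{13}$$
The coefficients are rational, of size $O(N)$ and bit length $O(n)$.

*The problem.* Let $\ell(i)=\min(i,m+1)$ and $\delta=2^{-C_1n^2}$, where $C_1$ is a large integer. Define a symmetric matrix $M$ by adding to $\operatorname{diag}(I_m,M_0)$ the entries
$$M_{ij}=M_{ji}=-\delta^{\ell(i)-j}W_{ij}\qquad(j\le m,\ j<i).$$
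The perturbation has norm $O(mN\delta)$, so the spectrum of $M$ lies in a fixed compact subset of $(0,\infty)$. Factor $M=LDL^{\mathrm T}$ over the rationals, and write each diagonal entry of $D$ as a sum of four rational squares. This gives $M=AA^{\mathrm T}$ with a rational $A$ of polynomial bit length and $4(m+3)$ columns.

Take $\chi\equiv1$ and $F_i=-\delta^{\ell(i)}(\alpha_i+\beta_i\rho)$. Since $\rho=1/s$, the function $b$ in Eq. (6) is affine. Hence $\varphi$ is quadratic.

*Elimination of the first $m$ IECs.* Consider Eq. (4) for $\rho\ge1$ and any $\mathbb I\supset\{1,\dots,m\}$. Write $\lambda_i=\delta^{\ell(i)}\mu_i$, and write the last three components of $y$ as $\delta^{m+1}(p,r,c)$. The first $m$ rows become
$$\mu_i=\Big(\alpha_i+\beta_i\rho+\sum_{j<i}W_{ij}\mu_j+\sum_{j>i}\delta^{2(\ell(j)-i)}W_{ji}\mu_j\Big)^+.$$
The last three rows are Eq. (4) for the matrix $M_0$ and a forcing $\tilde F$. This forcing is given by the second line of Eq. (13), with $\mu$ in place of $\mu^*$.

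Let $\Gamma$ denote bounds of size $2^{O(n^2)}$ that are independent of $\delta$ and $\rho$. Forward substitution gives $|\mu^*|\le\Gamma\rho$ and $|\mu_i-\mu_i^*|\le\Gamma\delta^2|\mu|$ for $i\le m$. The last three components of $\mu$ are $O(|\tilde F|)$. Thus $|\mu|\le\Gamma\rho+\Gamma\delta^2|\mu|$. For large $C_1$ we conclude that
$$|\mu|\le\Gamma\rho,\qquad|\tilde F-F^*|\le\Gamma\delta^2\rho\le\kappa\rho.\tag{14}$$

Take the full index set, divide by $\rho$, and let $\rho\to\infty$. Up to the factor $\varepsilon$, Eq. (4) becomes the optimality system for $A\hat\xi=Ab(0)+M\hat\pi_I$. By Eq. (14), the last three components of $A\hat\xi$ are $\varepsilon\delta^{m+1}((1,1,1)+O(\kappa))$, which are positive.

*The two solutions.* Start at $s^0=1$, so that $\theta=\tau$. Give the first $m$ components of $y$ a common negative initial value of size $2^{O(n^2)}$, large enough that they remain negative on $[0,1]$. This is possible by Eq. (14). For the moment, keep the last index in $\mathbb I$ regardless of the sign of $c$.

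We have $d\theta/d\sigma=\kappa/(2N\rho)$, and $\rho=1+O(\kappa)$ for $0\le\sigma\le2N+\eta$. On this interval, Eq. (14) shows that the three velocity fields of $(p,r,c)$ with respect to $\sigma$ are within $O(\kappa)$ of those for the forcing $G$. They are continuous, and they satisfy condition i) of Lemma 3 by Eq. (5). The lemma therefore applies to each of the $N$ cycles.

For small $\eta$, each $\Pi$ has derivative at least 2 and image containing $[3,8]$, and each $\Psi$ has derivative at most $-1/4$. Prescribe $p=3$ for the first solution and $p=8$ for the second at the start of the last cycle, and pull these values back through the preceding cycles. The initial values of $p$ then differ by at most $10\cdot2^{-N}$.

Start both solutions with $r=0$ and the same $c$. In every cycle the first gains more in $c$ than the second, and in the last cycle it gains at least $5/4$ more.

At $\sigma=2N$ both have $r=0$ and $p>1$. They move by $O(\eta)$ until $\sigma=2N+\eta$. From then until $\theta=1$, their velocity with respect to $\theta$ is $(e^\theta-5/4)^+(1,1,1)+O(\kappa)$. Hence $p$ stays positive. As in the proof of Lemma 3, the two solutions continue from $\sigma=2N$ with identical increments.

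Choose the common initial value of $c$ so that the first solution has $c=0$ at $\theta=1/2$. Its $c$ is nondecreasing, and strictly increasing near $1/2$. It is thus negative earlier, so this curve solves Eq. (7) and has entry time $1/2$. For the second solution,
$$c|_{\theta=1}\le-\frac54+\int_{1/2}^1\Big(e^\theta-\frac54\Big)d\theta+O(\kappa)<0.$$
So it solves Eq. (7) on $[0,1]$ without entering.

Finally, set $\xi^0=\varepsilon A^+y(0)$ and apply Lemma 1. A sufficiently small $\varepsilon=2^{-O(n^2)}$ gives $\|\varphi_{zz}\|\le1/3$, $|z^0|\le2$ and $|\Delta z(0)|\le2^{-N}$. Moreover, with an absolute constant $C$,
$$|\Delta z(0)|\le C\varepsilon\delta^{m+1}2^{-N},\qquad|\Delta z(1/2)|\ge C^{-1}\varepsilon\delta^{m+1}.$$
This proves iii). ■

### E. Conditions for uniqueness

We return to Problem 1, with arbitrary positive-definite gains.

**Theorem 3**: Let $w_0$ be regular. Any two solutions starting at $w_0$ coincide for small $\tau$ in each of the following cases.

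i) No IEC is violated at $w_0$.

ii) At most one IEC vanishes at $w_0$.

iii) The data are real-analytic. In this case a solution also exists, and it is analytic for small $\tau\ge0$.

Consequently, a solution consisting of regular points is unique if the guess violates no IEC, if there are at most two IECs, or if the data are analytic.

**Proof**: Let $\mathbb B$ and $\mathbb V$ index the IECs that vanish and that are violated at $w_0$. The others play no role for small $\tau$, and we discard them. Write $g$ and $\pi$ for the remaining IECs and their multipliers. Eliminating $\pi_E$ gives
$$w'=R(w)-S(w)\pi,\qquad g'=Dg(w)R(w)-M(w)\pi,\qquad M=Dg\,S.$$
The matrix $M$ is a Schur complement of the Gramian, so it is symmetric positive-definite near $w_0$. The maps $R$, $S$ and $Dg$ are built from substitution operators, integration and the solution of a linear differential equation. They are $C^1$ on a neighborhood in $X$, and analytic in case iii).

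Let $w$ and $w^*$ be two solutions. Put $\Delta=g-g^*$, $\Delta w=w-w^*$, $\Delta\pi=\pi-\pi^*$ and $d(\tau)=\max_{[0,\tau]}|\Delta|$. Evaluate $S$ and $M$ along $w^*$. Below, $c$ and $C$ denote positive constants.

In the derivative of $\Delta w-SM^{-1}\Delta$, the terms containing $\Delta\pi$ cancel, leaving $O(\|\Delta w\|)$. Gronwall's inequality therefore gives
$$\|\Delta w\|\le Cd,\qquad\Delta'=-M\Delta\pi+O(d).\tag{15}$$
It suffices to prove $d=0$.

By Eq. (3), the positive part of each $g_i$ is nonincreasing. For $i\in\mathbb B$ we thus have $g_i\le0$ and $\pi_ig_i=\pi_ig_i'=0$ almost everywhere. Complementarity now gives
$$\Delta\pi_i\,\Delta_i\ge0\quad(i\in\mathbb B),\qquad\Delta\pi_i(\Delta_i'+k_i\Delta_i)\ge0\quad(i\in\mathbb V).\tag{16}$$

*Case i).* This is the standard argument for symmetric matrices; compare Ref. [8]. Eqs. (15) and (16) give $(\Delta^{\mathrm T}M^{-1}\Delta)'\le Cd^2$. Hence $d=0$.

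*Case ii).* Suppose that $\mathbb B=\{1\}$. If $\mathbb B$ is empty, omit the terms with this index. By Eq. (16), $\Delta\pi_1\Delta_1'=|\Delta\pi_1|\,(|\Delta_1|)'$ almost everywhere. Multiplying Eq. (15) by $\Delta\pi$ gives
$$c|\Delta\pi|^2\le-|\Delta\pi_1|\,(|\Delta_1|)'+Cd\,|\Delta\pi|.$$
If $|\Delta\pi|>2Cd/c$, it follows that $(|\Delta_1|)'\le-\frac c2|\Delta\pi|$. Otherwise both $\Delta\pi$ and $\Delta'$ are $O(d)$. In either case,
$$(|\Delta_1|)'+\tfrac c2|\Delta\pi|\le Cd.$$
Integration gives $\int_0^\tau|\Delta\pi|\le C\int_0^\tau d$. Eq. (15) then gives $d\le C\int_0^\tau d$, so $d=0$.

*Case iii), existence.* Impose the complementarity conditions in Eq. (3) on the fixed index set $\mathbb B\cup\mathbb V$, with $k_i$ replaced by 0 for $i\in\mathbb B$. This defines a locally Lipschitz field $H$. For each subset $P$ of the indices, let $H_P$ be the analytic field obtained by imposing equality on $P$ and zero multipliers off $P$. Then $H=H_P$ on a set $\mathcal D_P$ defined by finitely many weak analytic inequalities. These sets cover a neighborhood of $w_0$.

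Such piecewise analytic fields are classical in finite dimensions [16], and we argue directly in $X$. The Picard iterates $w^{(k)}$ of $H$, starting from the constant curve $w_0$, satisfy $w^{(k+1)}-w^{(k)}=O(\tau^{k+1})$. By induction, each agrees for small $\tau>0$ with an analytic germ and therefore lies in a single $\mathcal D_{P_k}$.

Some $P$ occurs for infinitely many $k$. Let $w^*$ be the analytic solution of $w'=H_P(w)$ from $w_0$. For those $k$, Gronwall's inequality gives $w^{(k)}-w^*=O(\tau^{k+1})$. No defining inequality of $\mathcal D_P$ can therefore fail along $w^*$ at any finite order. By analyticity, $w^*$ lies in $\mathcal D_P$ for small $\tau$.

For $i\in\mathbb B$ we obtain $(g_i^*)'\le0$, and either $g_i^*\equiv0$ or $\pi_i^*\equiv0$. Hence $w^*$ solves the MEPDE.

*Case iii), uniqueness.* We compare any solution $w$ with this $w^*$. Following the strategy of Ballard [12], we show that the difference vanishes to high order and then apply a singular Gronwall inequality.

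For $i\in\mathbb B$,
$$-\Delta\pi_i\Delta_i'=\pi_i(g_i^*)'+\pi_i^*g_i'\le\pi_i^*g_i'.$$
Multiply Eq. (15) by $M^{-1}\Delta'$. Using Eq. (16) and $|\Delta\pi|\le C(|\Delta'|+d)$, we get
$$c|\Delta'|^2\le\sum_{i\in\mathbb B}\pi_i^*g_i'+Cd^2.$$
Integrate by parts and use $d^2\le\tau\int_0^\tau|\Delta'|^2$. For small $\tau$ this gives
$$E(\tau):=\frac c2\int_0^\tau|\Delta'|^2+\sum_{i\in\mathbb B}\pi_i^*|g_i|\le\sum_{i\in\mathbb B}\int_0^\tau(\pi_i^*)'|g_i|.\tag{17}$$

Only indices with $\pi_i^*\not\equiv0$ contribute, and for these $g_i^*\equiv0$. If $n_i$ is the order of vanishing of $\pi_i^*$ at 0, then for small $\tau$,
$$(\pi_i^*)'\le(n_i+\tfrac12)\pi_i^*/\tau,\qquad|g_i|\le d\le C\sqrt{\tau E}.$$

Suppose that $E=O(\tau^\gamma)$ for some $\gamma\ge1$. This holds for $\gamma=1$. Put $Y(\tau)=\int_0^\tau E(\tau_1)\,d\tau_1/\tau_1$. The indices with $n_i+\frac12<\gamma$ together contribute at most $\nu Y$ to the right side of Eq. (17), for some $0\le\nu<\gamma$. Each remaining index contributes $O(\tau^{n_i+1/2+\gamma/2})=O(\tau^{3\gamma/2})$. Thus
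$$\tau Y'=E\le\nu Y+C\tau^{3\gamma/2}.$$
Since $\tau^{-\nu}Y\to0$ as $\tau\to0$, integration gives $E=O(\tau^{3\gamma/2})$.

After finitely many repetitions, $\gamma$ exceeds every $n_i+\frac12$ and the last term is absent. Then $\tau^{-\nu}Y$ is nonnegative, nonincreasing, and tends to 0 at the origin. Hence $E=0$ and $d=0$.

For the final assertion, apply the local result at the last time up to which two solutions agree. Case i) persists along solutions. With at most two IECs, every point falls under case i) or case ii). ■

## IV. Illustrative Examples

**Example 1**: The two smooth solutions of Theorem 1 take the following exact values of $p$ at the boundaries of the last three cycles.

| Solution | $p(\theta_{-2})$ | $p(\theta_{-1})$ | $p(\theta_0)$ | $p(\theta_1)$ | $c(3a)-c_*$ |
|---|---|---|---|---|---|
| $\beta=-4$ | $47/36$ | $13/6$ | $3$ | $2$ | $16/3$ |
| $\beta=1$ | $67/36$ | $23/6$ | $8$ | $17$ | $17/6$ |

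Their difference at $\theta_j$ is $5\cdot3^j$. To see where the factor 3 comes from, note that the first two IECs are coupled by $\begin{bmatrix}3&9\\9&65\end{bmatrix}$ when the third multiplier is zero. When it is positive, they are coupled by the Schur complement $\begin{bmatrix}2&1\\1&1\end{bmatrix}$.

Two successive contacts under the first matrix alone would multiply a difference by $27/65$. Under the second alone the factor would be $1/2$. Alternating the two matrices gives $(9/3)(1/1)=3$.

**Example 2**: Keep every IEC in Eq. (3) at all times, as the safe gradient flow [6] does. For the problems of Theorems 1 and 2, the right side of Eq. (7) then depends only on $\theta$. The solution is unique. For the guesses considered above, two solutions with the same $s^0$ have constant difference in $y$, so their difference in $\xi$ decays exactly as $e^{-\tau}$. In these problems, both effects are therefore caused by dropping the strictly satisfied IECs from the velocity constraint.

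## V. Conclusion

The finite-time entry property of the MEPDE cannot be strengthened to say that the guess determines the entry time. This fails for a smooth strongly convex problem with a constant positive-definite Gramian, one linear EC and three linear IECs, although every solution constructed converges to the optimum. For fixed terminal time and a positive-definite Gramian, uniqueness holds with at most two IECs, with no violated IEC, or with analytic data. In the analytic case, any general stability estimate must allow a Lipschitz constant that is doubly exponential in the problem size, even for well-conditioned linear-quadratic problems. Whether a matching upper bound holds for those problems is left open.
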